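\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mb}{\overline{M}}

\title{Optimal local mass scaling and outlier-free $C^0$ finite elements\\ in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest frequency of $C^0$ finite elements of degree $p$ grows like $p^2/h$, which severely limits explicit time steps. We prove that, for the one-dimensional wave equation, changing only the element mass matrix removes this growth without loss of order. On uniform meshes, we determine the smallest maximal frequency $\Omega_p/h$ compatible with dispersion order $2p+2$, among all symmetric element pairs sharing one unknown per vertex. It is attained in degree $p$ with the standard stiffness matrix and an explicit mass matrix. For unit wave speed, $\Omega_p<\pi p$ for every $p$, so there are no outliers, and $\Omega_p/p$ tends to $2.978\ldots$, a constant given by elliptic integrals. A variant has a diagonal mass matrix, order $2p$ and the same frequency bound. It extends to sufficiently fine nonuniform meshes with piecewise smooth coefficients and, by tensorization, to separable problems on boxes. The perturbation of the mass cannot be positive semidefinite: such element scalings of the consistent or Gauss--Lobatto mass retain the $p^2$ growth whenever they retain order $2p$.
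\end{abstract}

\section{Introduction and background}
The central difference method for an undamped finite element model is stable for steps below $\Delta t_c=2/\omega_{\max}$, where $\omega_{\max}$ is the largest discrete frequency. Consider a bar with unit wave speed and $C^0$ elements of degree $p$ and size $h$. If all discrete frequencies were accurate, the largest would be about $\pi p/h$. With the consistent mass or the Gauss--Lobatto lumped mass, it is instead of order $p^2/h$. The inaccurate optical branches at the top of the spectrum thus cost a factor of order $p$ in the number of time steps.

Known remedies give up some feature of the classical element. Outlier-free spline spaces \cite{manni,hiemstra} rely on maximal smoothness and have non-diagonal mass matrices. Linear growth in $p$ is also obtained by filtering or staggering on a second grid \cite{warburton,appelo}, and is observed for Galerkin difference bases \cite{zhang}. Mapped polynomials \cite{kosloff} give up polynomial exactness, modified discontinuous Galerkin fluxes \cite{chalmers} give up superconvergence, and variationally consistent mass scaling \cite{stoter} couples neighboring elements through derivative jumps.

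\emph{Local mass scaling} is less intrusive: it replaces each element mass matrix $M_e$ with $\Mb_e=M_e+E_e$ and leaves the space, the stiffness and the assembly alone. Voet, Sande and Buffa \cite{voet} bounded the gain in step size for the main methods of this kind, all of which take $E_e$ positive semidefinite. They also identified three recurring weaknesses: the convergence rate may drop, the scaled mass is seldom diagonal, and the step size is seldom guaranteed. This raises the question of how large a step \emph{any} local modification can deliver at a given order, and whether the three weaknesses can be avoided together. We answer it in one dimension, allowing $E_e$ to be indefinite.
\begin{enumerate}
\item On uniform meshes, every element with one unknown per vertex and dispersion order $2p+2$ has $\omega_{\max}\geq \Omega_p/h$, where $\Omega_p^{-2}$ is the first positive zero of an explicit Hankel determinant. Equality holds for the degree $p$ element with a suitable mass matrix, and $\Omega_p<\pi p$ (Theorem~\ref{th: optimal}).
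\item With $\mathbf{K}$ and $\mathbf{E}$ the complete elliptic integrals and $k_0$ the modulus for which $\mathbf{K}(k_0)=2\mathbf{E}(k_0)$, Theorem~\ref{th: asymptotics} gives
\begin{equation}\label{eq: constant}
\lim_{p\to\infty}\frac{\Omega_p}{p}=\frac{\pi}{k_0\mathbf{E}(k_0)}=2.978\ldots
\end{equation}
\item There is a degree $p$ element of order $2p$ with a \emph{diagonal} mass matrix and $\omega_{\max}\leq\Omega_p/h$ (Theorem~\ref{th: diagonal}). On sufficiently fine nonuniform meshes with piecewise smooth coefficients, the analogous bound holds, and the eigenvalues and the vertex values of suitably initialized smooth free vibrations converge with order $2p$ (Theorem~\ref{th: general}).
\end{enumerate}
By contrast, positive semidefinite scalings of order $2p$ of the two classical mass matrices have $\omega_{\max}\geq p^2/(\sqrt3h)$ for $p\geq2$ (Lemma~\ref{lem: psd}).

Our starting point is stiffness proportional scaling \cite{macek,olovsson}, viewed as in \cite{voet} as the linear fractional transformation $\lambda\mapsto\lambda/(1+\mu\lambda)$. It caps the spectrum at $1/\mu$ but is only second order accurate. We apply it to a mass matrix whose dispersion error cancels that of the transformation. Whether such a matrix can be positive semidefinite is a moment problem.

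Tuning mass matrices for dispersion is an old idea; see the templates of Felippa \cite{felippa} and the numerically designed diagonal elements of \cite{krisciunas}. Closest to our construction are Ainsworth's description of finite element dispersion by Pad\'e approximants \cite{ainsworth} and the blended elements of order $2p+2$ of Ainsworth and Wajid \cite{wajid}, which belong to the case $\mu=0$ below. Designing discretizations from continued fractions goes back at least to \cite{druskin}. We also borrow order stars from \cite{wanner} and constrained equilibrium measures from \cite{rakhmanov,kuijlaars}. We are not aware of an earlier element-local method with linear growth in $p$ at full order.

The article is organized as follows. Section~\ref{se: optimal} constructs the elements and proves optimality, Section~\ref{se: asymptotics} establishes \eqref{eq: constant}, and Section~\ref{se: general} treats general meshes and coefficients. Section~\ref{se: examples} works out the lowest degrees and Section~\ref{se: conclusion} concludes.

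\section{Optimal local mass scaling}\label{se: optimal}
\subsection{Preliminaries}
Until Section~\ref{se: general}, the element is $[0,1]$ and the material constants equal one. Symmetric matrices are identified with their forms, $\succeq$ is the Loewner order, $\mathbb{P}_p$ denotes the polynomials of degree at most $p$, and $\C^+$ is the open upper half-plane.

\begin{definition}[Element]\label{def: element}
An \emph{element} of size $m+1$ is a pair of real symmetric matrices $K_e\succeq0$, $M_e\succ0$ of that size, with two distinguished \emph{vertex} unknowns $u(0)$, $u(1)$, such that $\ker K_e$ is spanned by a vector with $u(0)=u(1)=1$. For $\theta\in\R$, its \emph{Bloch eigenvalues} $\lambda_1(\theta)\leq\dots\leq\lambda_m(\theta)$ are those of the Hermitian pair obtained by imposing $u(1)=e^{i\theta}u(0)$. We set $\omega_{\max}^2=\max_\theta\lambda_m(\theta)$. The element has \emph{order} $2q$ if $\lambda_1(\theta)=\theta^2+O(\theta^{2q+2})$.
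\end{definition}

The Bloch eigenvalues make up the spectrum of the infinite uniform mesh. The definition allows any number of interior unknowns and any stiffness matrix. All elements below have order at least two.

Let $S(\lambda)$ be the \emph{condensed matrix}, i.e.\ the Schur complement of $K_e-\lambda M_e$ onto the vertex unknowns, which we index by $0$ and $1$. Let $\Delta(\lambda)$ be the determinant of the interior block. Then $\Delta(0)>0$, and $S(0)$ is a positive multiple of $(u(1)-u(0))^2$. The Bloch eigenvalues are the roots of
\begin{equation*}
\Delta\,(S_{00}+S_{11}+2S_{01}\cos\theta)=A(\lambda)-B(\lambda)\cos\theta,
\end{equation*}
where $A$ and $B$ are polynomials. Since $B/2$ is the $(0,1)$ cofactor of $K_e-\lambda M_e$,
\begin{equation}\label{eq: degree}
\deg B\leq m,\qquad\text{with equality if and only if }(M_e^{-1})_{01}\neq0.
\end{equation}
The rational function $D=A/B$ satisfies $D(\lambda)=1-\lambda/2+O(\lambda^2)$ and
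\begin{equation}\label{eq: omit}
D(\lambda)\notin[-1,1]\qquad\text{for }\lambda\in(\C\cup\{\infty\})\setminus[0,\omega_{\max}^2].
\end{equation}
Indeed, a finite $\lambda$ with $D(\lambda)\in[-1,1]$ is a Bloch eigenvalue, and the case $\lambda=\infty$ follows because $D$ is an open map. The equation $\cos\theta(\omega)=D(\omega^2)$ defines an odd real analytic function $\theta(\omega)=\omega+\dots$ near zero. Order $2q$ is equivalent to $\theta(\omega)=\omega+O(\omega^{2q+1})$. As $D$ is rational, $\theta(\omega)\not\equiv\omega$.

\begin{lemma}[Order star]\label{lem: star}
Suppose that $\theta(\omega)=\omega+c\,\omega^{2q+1}+\dots$ with $c\neq0$.
\begin{enumerate}[noitemsep]
\item If $c<0$, then $\deg B\geq q$. If $c>0$, then $\deg B\geq q-1$.
\item If $c>0$, $\deg B=q-1$, and $\theta$ continues analytically along $[0,t]$ with $\theta'>0$, then $\theta'(t)\geq1$.
\end{enumerate}
\end{lemma}
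\begin{proof}
For $\omega\in\C^+$, let $z(\omega)$ be the root of $z+z^{-1}=2D(\omega^2)$ with $|z|<1$. By \eqref{eq: omit}, $z$ is holomorphic. It has at most $\deg B$ zeros and equals $e^{i\theta(\omega)}$ near the origin. Consider the subharmonic function
\begin{equation*}
U(\omega)=\log|z(\omega)e^{-i\omega}|=\log|z(\omega)|+\Im\omega.
\end{equation*}
We first show that $\{U>0\}$ is connected. Since $U\leq\Im\omega$, the maximum principle implies that each component is unbounded. By \eqref{eq: omit}, $z$ is analytic in $\omega^{-2}$ at infinity. Hence, for large $|\omega|$, $U=\Im\omega+O(\log|\omega|)$ and $U$ increases along upward vertical lines. Two distant points of $\{U>0\}$ are therefore joined in this set by two vertical segments and a sufficiently high horizontal one.

Near the origin $U=-\Im(c\,\omega^{2q+1}+\dots)$. A half-disk thus splits into $2q+1$ curvilinear sectors where $U$ has alternating signs, starting from the positive real axis with the sign of $-c$. Take a negative sector lying between two positive ones. Joining these two in $\{U>0\}$ gives a Jordan curve through the origin that encloses this negative sector and no other. The component of $\{U<0\}$ containing the sector is then bounded, and $U=0$ on its boundary. By the minimum principle it contains a zero of $z$. There are $q$ such sectors if $c<0$ and $q-1$ if $c>0$, which proves the first claim.

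For the second claim, $z=e^{i\theta}$ just above $[0,t]$, so $U=0$ on this segment. If $\theta'(t)<1$, then $U>0$ just above $t$. The segment and an arc in $\{U>0\}$ from $t$ to the origin through the second sector enclose the first sector and no other negative one. This produces a $q$th zero of $z$, a contradiction.
\end{proof}

The next lemma explains why we leave the usual class of scalings.

\begin{lemma}\label{lem: psd}
Let $p\geq2$, let $K_e$ be the standard stiffness on $\mathbb{P}_p$, and let $M_e$ be the consistent or the Gauss--Lobatto mass. If $E_e\succeq0$ and $(K_e,M_e+E_e)$ has order $2p$, then its largest frequency is at least $p^2/\sqrt3$.
\end{lemma}
\begin{proof}
The unscaled element has order $2p$ \cite{ainsworth,wajid}. Let $u_\theta$ be its first Bloch mode, with $u_\theta(0)=1$. Inserting it in the scaled Rayleigh quotient shows that $E_e^{1/2}u_\theta=O(\theta^p)$. Both mass matrices integrate products of degree $2p-1$ exactly. Hence $v_\theta=\sum_{j<p}(i\theta x)^j/j!$ satisfies the interior equations and the vertex conditions of $u_\theta$ up to $O(\theta^p)$, and $u_\theta=v_\theta+O(\theta^p)$. It follows that $E_e^{1/2}v_\theta=O(\theta^p)$, so $E_e$ annihilates $\mathbb{P}_{p-1}$.

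Let $v$ be the derivative of the Legendre polynomial of degree $p$ on $[0,1]$. It satisfies the Bloch condition with $\theta=0$ or $\pi$. Integration by parts and the endpoint values of Legendre polynomials give
\begin{equation*}
\omega_{\max}^2\geq\frac{\|v'\|_{L^2}^2}{\|v\|_{L^2}^2}=\frac{(p^2+p-2)(p^2+p+3)}{3}\geq\frac{p^4}{3}.\qedhere
\end{equation*}
\end{proof}

\subsection{A moment problem}
Stiffness proportional scaling with parameter $\mu\geq0$ maps a frequency $y$ to $\omega=y/\sqrt{1+\mu y^2}$. We write the exact dispersion relation in the variable $y$ and set
\begin{equation}\label{eq: G}
G(y;\mu)=2\tan\frac{y}{2\sqrt{1+\mu y^2}}=\sum_{j\geq0}\eta_j(\mu)y^{j+1},\qquad H_p(\mu)=(\eta_{i+j}(\mu))_{i,j=0}^p.
\end{equation}
The $\eta_j$ are polynomials with rational coefficients that vanish for odd $j$, with $\eta_0=1$ and $\eta_2=\frac1{12}-\frac\mu2$. By the partial fraction expansion of the tangent, the $\eta_j(0)$ are the moments of a positive measure with infinite support. Thus $H_p(0)\succ0$, whereas $\eta_2<0$ for large $\mu$. This justifies the following definition.

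\begin{definition}
For $p\geq1$, $\mu_p$ is the smallest positive zero of $\det H_p(\mu)$, and $\Omega_p=\mu_p^{-1/2}$. We set $\mu_0=\infty$.
\end{definition}

\begin{lemma}\label{lem: monotone}
$H_p(\mu)\succ0$ for $0\leq\mu<\mu_p$, and $H_p(\mu)\succeq0$ if and only if $\mu\leq\mu_p$.
\end{lemma}
\begin{proof}
By continuity, it suffices to show that $H_p(\mu')\succeq0$ implies $H_p(\mu)\succ0$ for $\mu<\mu'$. We have $G(y;\mu)=G(\phi(y);\mu')$ with $\phi(y)=y(1-(\mu'-\mu)y^2)^{-1/2}$. The Hankel matrix is the coefficient matrix of the divided difference $G[y,\tilde y]=\sum\eta_{i+j}y^i\tilde y^j$. Writing $H_p(\mu')$ as a sum of rank one matrices and using the chain rule, we get, modulo $y^{p+1}$ and $\tilde y^{p+1}$,
\begin{equation*}
G[y,\tilde y;\mu]=G[\phi(y),\phi(\tilde y);\mu']\,\phi[y,\tilde y]\equiv\sum_lf_l(y)\,\phi[y,\tilde y]\,f_l(\tilde y),
\end{equation*}
with real power series $f_l$ such that $\sum_lf_l(0)^2=1$. Hence $H_p(\mu)=\sum_lT_lH^\phi T_l^T$, where $T_l$ is triangular Toeplitz with diagonal $f_l(0)$ and $H^\phi$ is the Hankel matrix of $\phi$. The latter is the moment matrix of an arcsine law and is positive definite. At least one $T_l$ is invertible, and the claim follows.
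\end{proof}

For $0\leq\mu<\mu_{p-1}$, set $\beta_0=1$ and $\beta_j=\det H_j\det H_{j-2}/(\det H_{j-1})^2$ for $1\leq j\leq p$, with $\det H_{-1}=1$. Then $\beta_1,\dots,\beta_{p-1}>0$. For $\delta\geq0$, define the finite continued fraction
\begin{equation}\label{eq: fraction}
G_p^\delta(y)=\frac{R_0}{y}=\frac{y}{1-R_1},\qquad R_j=\frac{\beta_jy^2}{1-R_{j+1}}\quad(0\leq j<p),\qquad R_p=\delta y^2.
\end{equation}
We use two classical facts on Jacobi fractions \cite{akhiezer}. First, $G_p^0(y)=\int\frac{y}{1-xy}\,d\nu(x)$ for a positive measure $\nu$ with exactly $p$ atoms, namely the Gauss rule of the moments. Second,
\begin{equation}\label{eq: pade}
G_p^\delta(y)-G(y;\mu)=\beta_1\cdots\beta_{p-1}(\delta-\beta_p)y^{2p+1}+O(y^{2p+3}).
\end{equation}

\subsection{The scaled mass matrices}
Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$. We describe $u\in\mathbb{P}_p$ by the hierarchical coordinates
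\begin{equation*}
d_{-1}=\frac{u(0)+u(1)}2,\qquad u'=\sum_{j=0}^{p-1}d_j\ell_j,
\end{equation*}
so that $d_0=u(1)-u(0)$ and $d_1,\dots,d_{p-1}$ are interior unknowns. The standard stiffness is $K_e(u,u)=\sum_{j=0}^{p-1}d_j^2$.

\begin{definition}[Scaled mass]\label{def: mass}
For $0\leq\mu<\mu_{p-1}$ and $\delta\geq0$, not both zero, set $\alpha_j=\sqrt{\beta_j}$ for $j<p$ and
\begin{equation*}
\Mb_e=N_e+\mu K_e,\qquad N_e(u,u)=\sum_{j=0}^{p-2}(\alpha_jd_{j-1}-\alpha_{j+1}d_{j+1})^2+\beta_{p-1}d_{p-2}^2+\delta\,d_{p-1}^2.
\end{equation*}
\end{definition}

We have $N_e\succeq0$ and $N_e(1,1)=1$, and $N_e\succ0$ if $\delta>0$. Hence $\Mb_e\succ0$, and $\Mb_e\succeq\mu K_e$ gives
\begin{equation}\label{eq: cap}
\omega_{\max}\leq\mu^{-1/2}.
\end{equation}
For $\mu=0$, Lambert's fraction for the tangent gives $\beta_j=1/(4(4j^2-1))$ for $j\geq1$. If also $\delta=\beta_p$, the terms of $N_e$ are the squared Legendre coefficients of $u$, and $\Mb_e$ is the consistent mass.

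For comparison with the discrete element, the exact map from vertex values to vertex forces for $-u''=\lambda u$ is
\begin{equation*}
S^{\rm ex}(\lambda)=\omega\left(-G\,d_{-1}^2+G^{-1}d_0^2\right),\qquad\lambda=\omega^2,\qquad G=2\tan(\omega/2).
\end{equation*}

\begin{lemma}\label{lem: condensed}
Let $y=\omega/\sqrt{1-\mu\omega^2}$. The condensed matrix of $(K_e,\Mb_e)$ is
\begin{equation}\label{eq: condensed}
S(\lambda)=\sqrt{1-\mu\lambda}\;\omega\left(-G^{\rm ev}(y)\,d_{-1}^2+G^{\rm od}(y)^{-1}d_0^2\right),
\end{equation}
where $(G^{\rm ev},G^{\rm od})$ equals $(G_p^\delta,G_p^0)$ for even $p$ and $(G_p^0,G_p^\delta)$ for odd $p$. Moreover,
\begin{equation}\label{eq: dispersion}
4\tan^2\frac\theta2=G_p^0(y)G_p^\delta(y),\qquad\theta(\omega)=\omega+\beta_1\cdots\beta_{p-1}\left(\frac\delta2-\beta_p\right)\omega^{2p+1}+O(\omega^{2p+3}).
\end{equation}
\end{lemma}
\begin{proof}
We have $K_e-\lambda\Mb_e=(1-\mu\lambda)(K_e-y^2N_e)$. The last form splits into two chains, in the unknowns $d_{-1},d_1,\dots$ and $d_0,d_2,\dots$. One ends with the term $-R_pd_{p-1}^2$. The other ends with $-R_{p-1}d_{p-2}^2$, where $R_{p-1}$ is evaluated at $\delta=0$. The stationary value with respect to $d_{j+1}$ of
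\begin{equation*}
-y^2(\alpha_jd_{j-1}-\alpha_{j+1}d_{j+1})^2+(1-R_{j+2})d_{j+1}^2
\end{equation*}
is $-R_jd_{j-1}^2$. Backward elimination therefore leaves $-R_0d_{-1}^2$ in the first chain and $(1-R_1)d_0^2$ in the second. Since $(1-\mu\lambda)y=\omega\sqrt{1-\mu\lambda}$, this is \eqref{eq: condensed}. A Bloch vector with $u(0)=1$ has $|d_{-1}|^2=\cos^2(\theta/2)$ and $|d_0|^2=4\sin^2(\theta/2)$, which gives the first identity in \eqref{eq: dispersion}. The second follows from \eqref{eq: pade}.
\end{proof}

\subsection{The optimal element}

\begin{theorem}[Optimal critical time step]\label{th: optimal}
Let $p\geq1$.
\begin{enumerate}[noitemsep]
\item Every element of order $2p+2$, of any size, has $\omega_{\max}\geq\Omega_p$.
\item We have $\mu_p<\mu_{p-1}$. The degree $p$ element of Definition~\ref{def: mass} with $\mu=\mu_p$ and $\delta=0$ has order $2p+2$ and $\omega_{\max}=\Omega_p$.
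\item For this element, $\theta$ extends to an analytic bijection from $[0,\Omega_p)$ onto $[0,\pi p)$ with $\theta'\geq1$. Moreover, $\Omega_p<\pi p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider an element of order $2p+2$ and let $\mu=\omega_{\max}^{-2}$. For $y\in\C^+$, the point $\lambda=y^2/(1+\mu y^2)$ lies outside $[0,1/\mu]$. By \eqref{eq: omit}, $4(1-D(\lambda))/(1+D(\lambda))$ takes values in $\C\setminus[0,\infty)$, so it has a holomorphic square root $f\colon\C^+\to\C^+$. Near the origin,
\begin{equation*}
f(y)=2\tan(\theta/2)=G(y;\mu)+O(y^{2p+3}).
\end{equation*}
Since $f$ is real analytic near zero and vanishes at zero, its Nevanlinna representation \cite{akhiezer} takes the form $f(y)=\int\frac y{1-xy}\,d\nu(x)$, with $\nu\geq0$ compactly supported. Thus $H_p(\mu)$ is a moment matrix, and Lemma~\ref{lem: monotone} gives $\mu\leq\mu_p$. This proves the first claim.

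We prove the others by induction, starting from $\mu_1<\mu_0$. Assume $\mu_p<\mu_{p-1}$ and take $\mu=\mu_p$, $\delta=0$. Then $\beta_p=0$, so the element has order $2p+2$ by \eqref{eq: dispersion}. The first claim and \eqref{eq: cap} give $\omega_{\max}=\Omega_p$. Write $\theta=\omega+c\,\omega^{2q+1}+\dots$ with $c\neq0$ and $q\geq p+1$. Since $\deg B\leq p$, Lemma~\ref{lem: star} forces
\begin{equation*}
q=p+1,\qquad c>0,\qquad\deg B=p.
\end{equation*}
As $2\tan(\theta/2)=G_p^0(y)$, the function $e^{i\theta}=(2+iG_p^0)/(2-iG_p^0)$ is a Blaschke product of degree $p$ in $y\in\C^+$. Its argument is odd, has a positive derivative and increases by $2\pi p$ along $\R$. Since $\omega\in[0,\Omega_p)$ corresponds to $y\in[0,\infty)$, $\theta$ maps $[0,\Omega_p)$ onto $[0,\pi p)$. The second part of Lemma~\ref{lem: star} gives $\theta'\geq1$. As $\theta\not\equiv\omega$, we conclude that $\Omega_p<\pi p$.

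Finally, $G_p^0-G=c\,y^{2p+3}+\dots$. The $p$-point Gauss rule therefore has moments $\eta_0,\dots,\eta_{2p+1},\eta_{2p+2}+c$. On a monic polynomial of degree $p+1$ vanishing at its atoms, the form $H_{p+1}(\mu_p)$ takes the value $-c<0$. Hence $\mu_{p+1}<\mu_p$, which completes the induction.
\end{proof}

The acoustic and optical branches of this element merge into a single analytic curve. This gives control of the entire spectrum.

\begin{corollary}\label{cor: spectrum}
Discretize $-u''=\omega^2u$, $u(0)=u(1)=0$, with $N$ optimal elements of degree $p$ and size $h=1/N$. The discrete frequencies $\overline\omega_k$ and the exact ones $\omega_k=k\pi$ satisfy
\begin{equation*}
0\leq\omega_k-\overline\omega_k\leq\frac{\pi p-\Omega_p}{h},\qquad k=1,\dots,Np-1,
\end{equation*}
and the error is nondecreasing in $k$.
\end{corollary}
\begin{proof}
Since $\theta(\omega)-\omega$ is nondecreasing, it suffices to show that the $Np-1$ solutions of $\theta(h\overline\omega)=k\pi/N$ are discrete frequencies. If $N$ does not divide $k$, two Bloch waves combine into a mode with vertex values $\sin(jk\pi/N)$. Otherwise \eqref{eq: condensed} has a pole, so the element has a clamped mode of this frequency. The element is invariant under reflection, and successive odd reflections of this mode give a global one.
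\end{proof}

\subsection{A diagonal mass matrix}
The optimal mass matrix is not diagonal. We now use the free parameter $\delta$ to obtain one that is, at the order of the spectral element method.

\begin{theorem}[Diagonal mass]\label{th: diagonal}
For each $\mu\in[0,\mu_p]$ there is a unique $\delta=\delta_p(\mu)>\beta_p(\mu)$ such that $(\Mb_e^{-1})_{01}=0$. This zero is simple and depends continuously on $\mu$. The resulting element has order $2p$, and its assembled mass matrix is diagonal in a basis of vertex and bubble functions. For $\mu=\mu_p$, it has $\omega_{\max}\leq\Omega_p<\pi p$.
\end{theorem}
\begin{proof}
Let $\Gamma_p(\mu,\delta)=(\Mb_e^{-1})_{01}$ and first take $\delta=\beta_p(\mu)$. For $\mu<\mu_p$, \eqref{eq: dispersion} shows that Lemma~\ref{lem: star} applies with $q=p$ and $c<0$, so $\deg B=p$. For $\mu=\mu_p$, this equality was obtained in the previous theorem. By \eqref{eq: degree}, the continuous function $\Gamma_p(\mu,\beta_p(\mu))$ has no zero on $[0,\mu_p]$. At $\mu=0$ the mass is consistent and the value is $\sum_{j\leq p}\ell_j(0)\ell_j(1)=(-1)^p(p+1)$. Its sign is therefore $(-1)^p$ throughout.

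Letting $\delta\to\infty$ enforces $d_{p-1}=0$, which turns the degree $p$ form into the degree $p-1$ form with parameter $\beta_{p-1}(\mu)$. Hence $\Gamma_p(\mu,\delta)\to\Gamma_{p-1}(\mu,\beta_{p-1}(\mu))$, which has sign $(-1)^{p-1}$; for $p=1$ the limit is $1$. By the Sherman--Morrison formula, $\Gamma_p$ is a linear fractional function of $\delta$ without a pole in $[\beta_p,\infty)$. It thus has exactly one zero there, which is simple and hence continuous in $\mu$.

At this zero, the Schur complement of $\Mb_e$ onto the vertex unknowns is diagonal. The two vertex functions that are $\Mb_e$-orthogonal to the bubbles are then orthogonal to each other. Together with an orthogonal basis of bubbles, they diagonalize $\Mb_e$, and assembly preserves this. The remaining claims are \eqref{eq: dispersion} and \eqref{eq: cap}.
\end{proof}

\section{Asymptotics of the optimal time step}\label{se: asymptotics}
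\subsection{Preliminaries}
We must decide for which ratios $p/\Omega$ the matrix $H_p(\Omega^{-2})$ is positive. Let $w(x)=(1+x^2)^{-1/2}$ be the branch on $\C\setminus[-i,i]$ with $w\sim1/x$ at infinity. It maps $\mathcal D=\C^+\setminus(0,i]$ conformally onto the lower half-plane and sends $i$ to infinity. Define, on a large circle,
\begin{equation*}
\mathcal L(f)=\frac1{2i}\oint f(x)\tan\frac{\Omega w(x)}2\,dx.
\end{equation*}
Taking $y=\Omega/x$ in \eqref{eq: G} gives $\mathcal L(x^j)=\frac\pi2\Omega^{j+1}\eta_j(\Omega^{-2})$. By Lemma~\ref{lem: monotone},
\begin{equation}\label{eq: criterion}
\Omega\geq\Omega_p\iff\mathcal L(P^2)\geq0\text{ for all real }P\in\mathbb P_p.
\end{equation}
Off $[-i,i]$, the poles $x_k$ of the tangent are real and solve $\Omega w(x_k)\in\pi+2\pi\mathbb Z$. Their asymptotic density is $\Omega\sigma$, where
\begin{equation*}
\sigma(x)=-\frac{w'(x)}{2\pi}=\frac{|x|}{2\pi(1+x^2)^{3/2}}.
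\end{equation*}
In $\mathcal D$ we have $\tan(\Omega w/2)=-i+2i\zeta/(1+\zeta)$, with $\zeta=e^{-i\Omega w}$ and $|\zeta|=e^{\Omega\Im w}<1$. Let $a>0$ not be a pole, and let $\gamma$ be an arc in $\mathcal D$ from $a$ to $-a$. Shrink the circle to $\gamma$ and its conjugate. For $f$ holomorphic in $\C\setminus\{\pm i\}$ and real on $\R$, the residue theorem gives
\begin{equation}\label{eq: split}
\mathcal L(f)=\sum_{|x_k|>a}\frac{f(x_k)}{\Omega\sigma(x_k)}+\int_{-a}^af\,dx+2\Re\int_\gamma\frac{f\zeta}{1+\zeta}\,dx+2\pi\Im\operatorname{Res}_if.
\end{equation}
Our arcs will be fixed and vertical near their ends. We tacitly shift these ends outward by $O(1/\Omega)$ to points where $\zeta=1$. Then $|1+\zeta|$ is bounded below on the arc, uniformly for large $\Omega$.

Next, we introduce the Abel transform of $\sigma$. With $k=(1+b^2)^{-1/2}$, the substitution $w=k\sin t$ gives
\begin{equation*}
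s(b)=2\int_b^\infty\frac{x\sigma(x)\,dx}{\sqrt{x^2-b^2}}=\frac{k\mathbf E(k)}\pi.
\end{equation*}
The function $(k\mathbf E)'=2\mathbf E-\mathbf K$ has a negative derivative on $(0,1)$ and vanishes at $k_0$. Thus $s$ has a unique maximum point $b_0>0$, with $s''(b_0)<0$ and $s'<0$ on $(b_0,\infty)$.

Let $\mathsf a_c$ be the arcsine probability measure on $[-c,c]$, and let $\mathsf g_c(x)=\int\log|1-x/t|\,d\mathsf a_c(t)\geq0$ be the Green function of the complement of this interval. For $b\geq b_0$, define
\begin{equation*}
\nu_b=\int_b^\infty|s'(c)|\,\mathsf a_c\,dc,\qquad V_b=\int_b^\infty|s'(c)|\,\mathsf g_c\,dc,\qquad W_b=2V_b+\Im w.
\end{equation*}
The measure $\nu_b$ has mass $s(b)$. By Abel's inversion formula, its density $\varrho_b$ equals $\sigma$ for $|x|\geq b$. Its potential $V_b$ is continuous, nonnegative, and zero on $[-b,b]$. Write $W_b=\Re\Psi_b$ with $\Psi_b$ holomorphic in $\mathcal D$.

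\begin{lemma}\label{lem: potential}
For $b\geq b_0$, the set $\{x\in\mathcal D:W_b(x)<0\}$ is connected and symmetric about the imaginary axis. Moreover:
\begin{enumerate}[noitemsep]
\item If $b>b_0$, there is $b'\in(0,b)$ such that $\varrho_b<\sigma$ on $(b',b)$ and $W_b<0$ just above this interval.
\item If $b=b_0$, then $\Psi_b'(x)=(x-b)^{3/2}\psi(x)$ near $b$, with $\psi$ analytic and $\psi(b)>0$. In particular, $W_b(b+i\tau)<0$ for small $\tau>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The symmetry is clear. In the variable $w$, the function $W_b$ is harmonic in the lower half-plane and at least $\Im w$. At infinity, $W_b-\Im w$ is bounded and its gradient tends to zero. Connectedness then follows as in the proof of Lemma~\ref{lem: star}.

We have $\Psi_b'=2\int_b^\infty|s'(c)|(x^2-c^2)^{-1/2}dc-iw'$. For real $x>b$, the part $c>x$ of the integral contributes $-2\pi i\sigma(x)$, which cancels $-iw'$. What remains is
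\begin{equation*}
\Psi_b'(x)=2(x-b)^{1/2}\int_0^1\frac{-s'(b+t(x-b))\,dt}{\sqrt{(1-t)(x+b+t(x-b))}},
\end{equation*}
and this identity continues to an upper half-neighborhood of $b$. The second claim follows from $s'(b_0)=0>s''(b_0)$. If $b>b_0$, the integral is positive for real $x$ near $b$. For $0<x<b$ we also have $\Psi_b'=2\pi i(\sigma-\varrho_b)$. Thus, just to the left of $b$, $\sigma>\varrho_b$ and the upward derivative $\Re(i\Psi_b')$ of $W_b$ is negative.
\end{proof}

\subsection{The sharp constant}

\begin{lemma}\label{lem: positive}
Let $0<s_1<s(b_0)$. For large $\Omega$, $\mathcal L(P^2)\geq0$ for every real polynomial $P$ of degree at most $s_1\Omega$.
\end{lemma}
\begin{proof}
Choose $b>b_0$ with $s(b)>s_1$ and points $b'<a_1<a<a_2<b$. Set
\begin{equation*}
\mathcal N(P)=\sum_{|x_k|>a}\frac{P(x_k)^2}{\Omega\sigma(x_k)}+\int_{-a}^aP^2\,dx.
\end{equation*}
We first show that, uniformly in $P$ and on compact subsets of $\C$,
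\begin{equation}\label{eq: walsh}
|P(x)|^2\leq\mathcal N(P)\,e^{\Omega(2V_b(x)+o(1))}.
\end{equation}
Take $X$ so large that $\nu=\int_b^X|s'(c)|\mathsf a_c\,dc$ has mass greater than $s_1$. This measure has compact support and a continuous density, which is at most $\sigma$ for $|x|\geq a$. Its logarithmic potential $V$ is continuous and satisfies $C_0\leq V\leq C_0+V_b$ for a constant $C_0$. We may select sets $\Xi\subset[-a,a]\cup\{x_k:a<|x_k|\leq X\}$, with spacing at least a constant times $1/\Omega$, such that $\Omega^{-1}\sum_{\xi\in\Xi}\delta_\xi\to\nu$ weakly. For large $\Omega$, $\Xi$ has more than $\deg P$ points. The polynomials $\Pi_\xi(x)=\prod_{\xi'\neq\xi}(x-\xi')$ satisfy, uniformly in $\xi$ and for bounded $x$,
\begin{equation*}
\Omega^{-1}\log|\Pi_\xi(x)|\leq V(x)+o(1),\qquad\Omega^{-1}\log|\Pi_\xi(\xi)|\geq V(\xi)-o(1).
\end{equation*}
Both bounds follow by truncating the logarithmic kernel at a small distance $r$; by the spacing, the truncation changes the second expression by $O(r\log(1/r))$. Furthermore, $P(\xi)^2\leq C\Omega^2\mathcal N(P)$ on $\Xi$, by the definition of $\mathcal N$ and Nikolskii's inequality on $[-a,a]$. Lagrange interpolation at $\Xi$ now gives \eqref{eq: walsh}.

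The ends of the arc in \eqref{eq: split} are not negligible, so we remove their contribution with an analytic partition of unity. Let $\Phi$ be the standard normal distribution function, which is entire. For $\epsilon>0$, set
\begin{equation*}
\chi_1(x)=\Phi\big(\sqrt{\epsilon\Omega}\,(w(a)^2-w(x)^2)\big),\qquad\chi_2=1-\chi_1.
\end{equation*}
Both functions are holomorphic off $\pm i$ and positive on $\R$. On the real line, $\chi_1\geq\frac12$ for $|x|\geq a$ and $\chi_2\geq\frac12$ for $|x|\leq a$. By Lemma~\ref{lem: potential}, there are arcs $\gamma_l$ from $a_l$ to $-a_l$ on which $W_b<0$ except at the ends. Apply \eqref{eq: split} to $\chi_lP^2$ with the arc $\gamma_l$, and add the results for $l=1,2$. The residues at $i$ cancel, and \eqref{eq: walsh} yields
\begin{equation*}
\mathcal L(P^2)\geq\mathcal N(P)\Big(\frac12-C\sum_{l=1}^2\max_{\gamma_l}|\chi_l|e^{\Omega(W_b+o(1))}\Big).
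\end{equation*}
In fixed small complex neighborhoods of $\pm a_l$, the Gaussian tail bound gives $|\chi_l|\leq Ce^{-c\epsilon\Omega}$. On the rest of $\gamma_l$, we have $W_b\leq-c$ and $|\chi_l|\leq Ce^{C\epsilon\Omega}$. The neighborhoods and the constants $c,C>0$ are independent of $\epsilon$. For a small fixed $\epsilon$, both maxima therefore tend to zero.
\end{proof}

\begin{lemma}\label{lem: negative}
Let $s_2>s(b_0)$. For large $\Omega$, $\mathcal L$ is negative on the square of some real polynomial of degree at most $s_2\Omega$.
\end{lemma}
\begin{proof}
Let $b=b_0$. For $0<\epsilon<s_2-s(b)$, set $W=W_b+2\epsilon\mathsf g_b=\Re\Psi$ with $\Psi(b)=0$. We first construct an arc on which $W$ is maximal at saddle points. By Lemma~\ref{lem: potential}, there is an arc from $b$ to $-b$ that begins and ends with vertical segments of a small length $\tau_0$, and on which $W_b<0$ except at the ends. For small $\epsilon$, $W<0$ on the arc outside these segments. Near $b$,
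\begin{equation*}
\Psi'(x)=(x-b)^{3/2}\psi(x)+2\epsilon(x^2-b^2)^{-1/2}.
\end{equation*}
Put $x=b+irt$ with $r^2=2\epsilon/(\sqrt{2b}\,\psi(b))$. For a constant $C_1>0$,
\begin{equation*}
\frac{d\Psi}{dt}=\frac{C_1}2\epsilon^{5/4}e^{i\pi/4}t^{-1/2}\big(1+O(r|t|)-t^2(1+O(r|t|))\big).
\end{equation*}
Hence $W$ decreases for real $2\leq t\leq\tau_0/r$, provided $\tau_0$ was chosen small enough. Uniformly for $|t|\leq4$ and $\Re t\geq0$,
\begin{equation*}
\Psi=C_1\epsilon^{5/4}\big(e^{i\pi/4}(t^{1/2}-\tfrac15t^{5/2})+O(\epsilon^{1/2})\big).
\end{equation*}
The function $t^{1/2}-t^{5/2}/5$ has a positive nondegenerate maximum at $t=1$. Fix $\epsilon$ small. Then $\Psi$ has a simple critical point $x_*$ near $b+ir$, with $W(x_*)>0$ and $x_*^2\notin\R$. A small symmetric deformation of the two segments gives an arc $\gamma$ on which $W$ attains its maximum only at $x_*$ and $-\overline{x_*}$, and does so nondegenerately.

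Let $P$ be an even real polynomial that vanishes at all $x_k$ with $|x_k|>b$ and has its other zeros in $[-b,b]$. Choose the latter so that the zero counting measure, divided by $\Omega$, converges weakly to $\nu_b+\epsilon\mathsf a_b$. Then $\deg P=(s(b)+\epsilon+o(1))\Omega$. After multiplying $P$ by a constant,
\begin{equation*}
\Omega^{-1}\log|P|\leq V_b+\epsilon\mathsf g_b+o(1)
\end{equation*}
uniformly on compact sets, with equality locally uniformly off $\R$.

Apply \eqref{eq: split} with the arc $\gamma$ to $f=P^2Q^2$, where $Q=q_0+q_2x^2$ has bounded real coefficients. The sum and the residue vanish, and the real integral is at most $e^{o(\Omega)}$. Near $x_*$, the functions $\Omega^{-1}\log(P^2\zeta)$ converge uniformly to $\Psi$, up to imaginary constants. They therefore have simple critical points $x_\Omega\to x_*$. The two saddles give conjugate contributions, and the saddle point method yields
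\begin{equation*}
\mathcal L(P^2Q^2)=\Re\big[Z_\Omega\,(Q(x_*)^2+o(1))\big],\qquad Z_\Omega=C_2\,\Omega^{-1/2}P(x_\Omega)^2\zeta(x_\Omega),
\end{equation*}
uniformly in $Q$, with $C_2\neq0$. All other contributions are absorbed in the error term because $|Z_\Omega|=e^{\Omega(W(x_*)+o(1))}$. Since $x_*^2\notin\R$, bounded real $q_0,q_2$ can be chosen with $Q(x_*)^2=-|Z_\Omega|/Z_\Omega$. Then $\mathcal L(P^2Q^2)<0$ for large $\Omega$.
\end{proof}

\begin{theorem}\label{th: asymptotics}
As $p\to\infty$, $\Omega_p/p\to\pi/(k_0\mathbf E(k_0))$.
\end{theorem}
\begin{proof}
Let $0<s_1<s(b_0)<s_2$. Apply \eqref{eq: criterion} and Lemmas~\ref{lem: positive} and~\ref{lem: negative} with $\Omega=p/s_1$ and $\Omega=p/s_2$, respectively. For large $p$, this gives $p/s_2<\Omega_p\leq p/s_1$. Finally, $s(b_0)=k_0\mathbf E(k_0)/\pi$.
\end{proof}

\begin{remark}
Numerically, $k_0\approx0.9089$ and $k_0\mathbf E(k_0)\approx1.0548$. For large $p$, the bound of Corollary~\ref{cor: spectrum} is thus about $5.2\%$ of $\pi p/h$. Moreover, for $p\geq2$ every element of order $2p$ has $\omega_{\max}\geq\Omega_{p-1}$, and $\Omega_p/\Omega_{p-1}\to1$. The diagonal element is therefore asymptotically optimal among all elements of its order, diagonal or not.
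\end{remark}

\section{Nonuniform meshes and variable coefficients}\label{se: general}
By \eqref{eq: condensed}, our elements do not approximate the exact vertex forces to high order. They approximate these forces multiplied by $\sqrt{1-\mu\lambda}$. If all elements share the same physical value of $\mu$, this factor cancels in the assembled equations. We now show that the order is then retained.

Let $Lu=-\rho^{-1}(\kappa u')'$ on $(0,1)$ with homogeneous Dirichlet conditions, and denote its eigenvalues by $\lambda_1<\lambda_2<\dots$. The coefficients are positive and smooth on the closure of each of finitely many subintervals, whose endpoints are mesh vertices. The mesh is otherwise arbitrary. For an element $e$ of size $h_e$ with midpoint values $\kappa_e,\rho_e$, let $\tau_e=h_e\sqrt{\rho_e/\kappa_e}$. We set
\begin{equation*}
h=\max_eh_e,\qquad\mu=\mu_p\min_e\tau_e^2,\qquad g(\lambda)=\sqrt{1-\mu\lambda}.
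\end{equation*}
The stiffness $K_e(u,v)=\int_e\kappa u'v'$ on $\mathbb P_p$ is the standard one, and $S^{\rm ex}$ is the exact condensed matrix of $Lu=\lambda u$ on $e$. A subscript $j$ on a function of $\lambda$ denotes its $j$th Taylor coefficient. Constants may depend on $p$, $\kappa$ and $\rho$, but not on the mesh.

\begin{lemma}\label{lem: variable}
For small enough $h$, each element has a mass matrix $\Mb_e\succ\mu K_e$ with $(\Mb_e^{-1})_{01}=0$ such that
\begin{equation}\label{eq: match}
(S-gS^{\rm ex})_j=0\quad\text{for }0<j<p,\qquad(S-gS^{\rm ex})_j=O(h_e^{2p-1})\,d_0^2\quad\text{for }j=0,p.
\end{equation}
In the coordinates $d_j$, the entries of $\Mb_e$ are $O(h_e)$.
\end{lemma}
\begin{proof}
Rescale to $[0,1]$, dividing the stiffness by $\kappa_e/h_e$ and the mass by $\rho_eh_e$. The coefficients become $1+O(h_e)$, and $\mu$ becomes $\hat\mu=\mu/\tau_e^2\in[0,\mu_p]$. The term $j=0$ does not involve the mass. It is the squared energy error of the Galerkin approximation to the static solution, which is $O(h_e^{2p})d_0^2$ in these units, as required.

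We seek $\Mb_e=N_e+\hat\mu K_e$ with $N_e$ symmetric and pentadiagonal in the coordinates $d_{-1},\dots,d_{p-1}$. This gives $3p$ unknowns. We impose $3p$ equations: the $d_{-1}^2$ and $d_{-1}d_0$ components of $(S-gS^{\rm ex})_j$ vanish for $1\leq j\leq p$, the $d_0^2$ component vanishes for $1\leq j<p$, and $(\Mb_e^{-1})_{01}=0$. For constant coefficients, Theorem~\ref{th: diagonal}, \eqref{eq: pade} and \eqref{eq: condensed} provide a solution. It is continuous in $\hat\mu$, and $N_e\succ0$ because $\delta_p(\hat\mu)>0$.

We claim that the Jacobian at this solution is invertible. Let $X(\lambda)$ extend vertex values to the solution in $\mathbb P_p$ of the interior equations. A variation $\dot N$ changes $S$ by $-\lambda X^T\dot NX$. The couplings $\alpha_j\alpha_{j+1}$ along the two chains are nonzero. Therefore, for unit vertex data in its chain, the coordinate $d_j$ of the extension has exact order $\lambda^{\lceil j/2\rceil}$. The entry $\dot N_{ij}$ thus affects a single component of $S$, determined by the parities of $i$ and $j$, and it first does so at order $1+\lceil i/2\rceil+\lceil j/2\rceil$.

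This pairs the entries with $0\leq j-i\leq2$, other than $(p-1,p-1)$, one to one with the first $3p-1$ equations. These equations form a triangular system with nonzero diagonal, in which the entry $(p-1,p-1)$ does not appear. That last entry is a variation of $\delta$, and it changes $(\Mb_e^{-1})_{01}$ because the zero in Theorem~\ref{th: diagonal} is simple. The claim follows.

The equations depend continuously on the coefficients in $L^\infty$. By the implicit function theorem, applied uniformly on the compact set $0\leq\hat\mu\leq\mu_p$, they have a bounded solution $N_e\succ0$ for small $h_e$. Scaling back gives \eqref{eq: match}.
\end{proof}

For piecewise constant coefficients, no perturbation and no restriction on $h$ is needed: $\Mb_e$ is $\rho_eh_e$ times the matrix of Theorem~\ref{th: diagonal} with parameter $\hat\mu$. In all cases, let $\mathsf tu$ be the two vertex values of $u$ on $e$. With $X$ as in the proof, now in physical units, define
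\begin{equation*}
\mathcal Iu|_e=\sum_{j=0}^pX_j\,\mathsf t(L^ju).
\end{equation*}
Since $\mathsf tX(\lambda)$ is the identity, $\mathcal Iu$ is continuous and interpolates $u$ at the vertices.

\begin{theorem}\label{th: general}
Fix $p\geq1$, let $h$ be small enough, and assemble $(K,\Mb)$ from the matrices of Lemma~\ref{lem: variable}.
\begin{enumerate}[noitemsep]
\item $\Mb$ is diagonal in a basis of vertex and bubble functions, and
\begin{equation*}
\Delta t_c\geq\frac2{\Omega_p}\min_e\tau_e>\frac{2}{\pi p}\min_e\tau_e.
\end{equation*}
\item For each fixed $k$, $\lambda_k(K,\Mb)=\lambda_k+O(h^{2p})$.
\item Let $u\in C^2([0,T];\operatorname{dom}L^{p+2})$ solve $\ddot u+Lu=0$. Let $u_h$ solve $\Mb\ddot u_h+Ku_h=0$ with initial data $\mathcal Iu(0)$ and $\mathcal I\dot u(0)$. Then $u_h-u=O(h^{2p})$ at the vertices, uniformly on $[0,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows as in Theorem~\ref{th: diagonal}, using $\Mb\succeq\mu K$. The others rest on the following estimate for $u\in\operatorname{dom}L^{p+2}$ and finite element functions $v$:
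\begin{equation}\label{eq: consistency}
|r(u;v)|\leq Ch^{2p}\|L^{p+2}u\|_{L^2}\|v'\|_{L^2},\qquad r(u;v)=K(\mathcal Iu,v)-\Mb(\mathcal ILu,v).
\end{equation}
To prove it, normalize $\|L^{p+2}u\|_{L^2}=1$. Then $L^ju$ and $\kappa(L^ju)'$ are continuous and bounded for $j\leq p+1$. By scaling, $X_j$ and $g_j$ are $O(h_e^{2j})$. Comparing powers of $\lambda$ in $(K_e-\lambda\Mb_e)(X(\lambda)\,\cdot\,,v)=S(\lambda)(\,\cdot\,,\mathsf tv)$ gives
\begin{equation*}
K_e(\mathcal Iu,v)-\Mb_e(\mathcal ILu,v)=\sum_{j=0}^pS_j(\mathsf tL^ju,\mathsf tv)-\Mb_e(X_p\mathsf tL^{p+1}u,v),
\end{equation*}
and the last term is $O(h_e^{2p+1})\|v\|_{L^\infty}$.

For the exact problem, write $u=\mathsf H\mathsf tu+\mathsf GLu$ on $e$, where $\mathsf H$ is the static extension and $\mathsf G=O(h_e^2)$ is the Dirichlet solution operator. Iterating this identity gives
\begin{equation*}
[\kappa u'v]_{\partial e}=\sum_{j=0}^nS_j^{\rm ex}(\mathsf tL^ju,\mathsf tv)+O(h_e^{2n+1})\|L^{n+1}u\|_{L^\infty}\|v\|_{L^\infty}.
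\end{equation*}
Apply this to $g_iL^iu$ with $n=p-i$, sum over $0\leq i\leq p$, and set $\tilde u=\sum_{i\leq p}g_iL^iu$. We have $d_0(L^ju)=O(h_e)$ and $|d_0(v)|\leq\|v'\|_{L^1(e)}$. Hence \eqref{eq: match} yields
\begin{equation*}
K_e(\mathcal Iu,v)-\Mb_e(\mathcal ILu,v)=[\kappa\tilde u'v]_{\partial e}+O(h_e^{2p})\big(\|v'\|_{L^1(e)}+h_e\|v\|_{L^\infty}\big).
\end{equation*}
The $g_i$ are the same on all elements, so $\kappa\tilde u'$ is continuous. The boundary terms cancel upon summation, which proves \eqref{eq: consistency}.

For the second claim, \eqref{eq: match} with $j=1$, applied to constants, gives $\Mb_e(1,1)=\int_e\rho$. It follows that
\begin{equation*}
\Big|\Mb(v,v)-\int_0^1\rho v^2\Big|\leq C\sum_eh_e\|v\|_{L^\infty}\|v'\|_{L^1(e)}\leq Ch\,K(v,v).
\end{equation*}
By the min-max principle for the reciprocal eigenvalues and the convergence of the standard Galerkin method, $\lambda_i(K,\Mb)\to\lambda_i$ for every $i$. Now let $u$ be the $k$th eigenfunction. The energy of $\mathcal Iu$ is bounded below, since $\mathcal Iu$ interpolates $u$. As $K^{-1}\Mb$ is self-adjoint in the energy inner product, \eqref{eq: consistency} implies $|1-\lambda_k/\lambda_i(K,\Mb)|=O(h^{2p})$ for some $i$. The exact eigenvalues are simple, so $i=k$ for small $h$.

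For the third claim, $\varepsilon=\mathcal Iu-u_h$ has zero initial data and satisfies $\Mb(\ddot\varepsilon,v)+K(\varepsilon,v)=r(u;v)$. Taking $v=\dot\varepsilon$ and integrating by parts in time gives
\begin{equation*}
\tfrac12K(\varepsilon(t),\varepsilon(t))\leq r(u(t);\varepsilon(t))-\int_0^tr(\dot u;\varepsilon)\,dt'.
\end{equation*}
By \eqref{eq: consistency}, $\max_t\|\varepsilon'\|_{L^2}=O(h^{2p})$, and this norm bounds the vertex errors.
\end{proof}

\begin{corollary}[Tensor product meshes]
Let $L_1+\dots+L_d$ be a separable operator on a box, with each $L_i$ as above acting in the $i$th variable. Let $(K_i,\Mb_i)$ be the pairs of Theorem~\ref{th: general}, let $\tau$ be the smallest $\tau_e$ over all directions, and set
\begin{equation*}
\Mb=\Mb_1\otimes\dots\otimes\Mb_d,\qquad\overline K=\sum_{i=1}^d\Mb_1\otimes\dots\otimes K_i\otimes\dots\otimes\Mb_d.
\end{equation*}
Then $\Mb$ is diagonal, $\omega_{\max}<\sqrt d\,\pi p/\tau$, and each fixed eigenvalue converges with order $2p$.
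\end{corollary}
\begin{proof}
Both the exact and the discrete eigenvalues are the sums of the univariate ones.
\end{proof}

As with Gauss--Lobatto quadrature, the univariate mass matrices enter the multivariate stiffness. The pair is still assembled element by element.

\section{Examples}\label{se: examples}
The lowest degrees can be computed by hand. Expanding \eqref{eq: G} gives
\begin{equation*}
\eta_4=\frac1{120}-\frac\mu8+\frac{3\mu^2}8,\qquad\eta_6=\frac{17}{20160}-\frac\mu{48}+\frac{5\mu^2}{32}-\frac{5\mu^3}{16},\qquad\beta_1=\frac{1-6\mu}{12},\qquad\beta_2=\frac{1-30\mu+90\mu^2}{60(1-6\mu)}.
\end{equation*}
For $p=1$, we find $\Omega_1^2=6$, and the optimal mass is the classical average of the consistent and lumped matrices. For $p=2$, we find $\Omega_2^2=15+3\sqrt{15}$ and
\begin{equation*}
\Mb_e(u,u)=\big(d_{-1}-\sqrt{\beta_1}\,d_1\big)^2+(\beta_1+\mu)d_0^2+(\delta+\mu)d_1^2.
\end{equation*}
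The diagonal variant has $\delta+\mu=\beta_1(1+6\mu)/(2-6\mu)$, which reduces to Simpson's rule at $\mu=0$. For $p=3$, $\Omega_3^2$ is the largest root of $\Lambda^4-90\Lambda^3+1890\Lambda^2-12600\Lambda+18900$. The following table compares the resulting frequencies.
\begin{center}
\begin{tabular}{lccc}
\hline
& $p=1$ & $p=2$ & $p=3$\\
\hline
$\omega_{\max}$, consistent mass (order $2p$) & 3.46 & 7.75 & 13.04\\
$\pi p$ & 3.14 & 6.28 & 9.42\\
$\Omega_p$, optimal mass (order $2p+2$) & 2.45 & 5.16 & 7.95\\
\hline
\end{tabular}
\end{center}
The advantage over Gauss--Lobatto lumping concerns higher degrees. By Lemma~\ref{lem: psd} and Theorem~\ref{th: diagonal}, on the infinite uniform mesh and for $p\geq2$, the critical step of the diagonal element is at least $p/(\pi\sqrt3)$ times that of the spectral element method. Both have order $2p$ and the same number of unknowns.

\section{Conclusion}\label{se: conclusion}
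In one dimension, the $p^2$ growth of the largest frequency is not forced by $C^0$ continuity, by element-wise assembly or by a diagonal mass matrix. It disappears, at full order, once the scaling matrix is allowed to be indefinite. For elements with one unknown per vertex on uniform meshes, we have determined the best critical time step at every order, an element attaining it, and its asymptotic behavior.

Several questions remain. In higher dimensions our results cover separable problems on tensor product meshes, and not unstructured meshes, elasticity or nonlinear materials. The transient estimate is semi-discrete and concerns vertex values of smooth free vibrations initialized with $\mathcal I$; the interior unknowns should not be read as those of the usual interpolant. Finally, we have not tracked the dependence on $p$ of the error constants in Section~\ref{se: general}, nor tested the elements in simulations.

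\end{document}
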